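# Minimax Transport Map Estimation via Kernel Ridge Regression on the Optimal Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to learn a transport map is to match two samples by optimal assignment and then fit a regression model to the matched pairs. Hütter and Rigollet (2021) proposed the kernel ridge version of this procedure as a heuristic and left its statistical analysis open. The labels produced by the assignment are dependent and biased, and their mean squared error is of order $n^{-2/d}$ however smooth the map is. We show that the regression step nevertheless improves the exponent. For maps of Hölder smoothness $\alpha\ge2$ on the cube and Lipschitz source densities, it attains the minimax rate in dimension three and the minimax exponent in dimension four. In dimension $d\ge5$, it attains the exponent $\frac4d\cdot\frac{\alpha}{\alpha+1}$, and no kernel or tuning rule brings the in-sample error below order $n^{-4/d}$. Thus, among dimensions $d\geq 3$, the procedure reaches the minimax exponent at every smoothness $\alpha\geq 2$ exactly when $d\le4$.

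## 1 Introduction

In domain adaptation, generative modeling and computational biology, one often needs a map between two distributions from which only unpaired samples are available. A popular approach has two stages: solve a discrete transport problem to pair the samples, then train a regression model on the pairs (Seguy et al., 2018; Schiebinger et al., 2019).

Hütter and Rigollet (2021) showed that the minimax squared error for an $\alpha$-smooth optimal transport map is $n^{-2\alpha/(2\alpha+d-2)}$, up to logarithms. Their optimal estimator is hard to compute, so they also proposed running kernel ridge regression (KRR) on the optimal assignment. They observed gains in experiments, and noted that they knew of no statistical analysis of such post-processing. This raises the question of *whether regression on the assignment can exploit smoothness, and whether it can reach the minimax rate*.

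To our knowledge, the best rate proved for an estimator fitted to the assignment is $n^{-2/d}$ (Deb et al., 2021; Manole et al., 2024). This is the error of the labels themselves. To go further, one must show that the label errors cancel. Standard regression theory does not give this, because every label depends on both entire samples.

We answer the question on the cube $[0,1]^d$, for $d\geq 3$ and $\alpha\ge2$. Our contributions are the following.

- We bound the correlation of the label errors with smooth vector fields, at essentially every resolution coarser than the spacing of the sample (Theorem 1). This gives an oracle inequality for KRR on the assignment (Theorem 2).
- We deduce the rate $n^{-2\alpha/(2\alpha+1)}$ for $d=3$, and the exponent $\frac{4\alpha}{d(\alpha+1)}$ for $d\ge4$ (Theorem 3). Both improve on $n^{-2/d}$.
- We prove a lower bound that holds for all kernels and tuning rules, and a stronger one for Sobolev kernels (Theorem 4). These identify four as the critical dimension (Corollary 1).

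The picture that emerges is that *(i)* most of the label error lies at high frequencies, where regression removes it; *(ii)* what survives is the sampling noise and a bias that is quadratic in the label error; and *(iii)* this bias can spoil the minimax exponent only when $d\ge5$.

## 2 Related work

**Estimation of transport maps.** Besides the estimator of Hütter and Rigollet (2021), minimax rates are attained by transporting one smooth density estimate onto another (Manole et al., 2024). Other approaches use kernel sums of squares (Muzellec et al., 2021) or entropic regularization (Pooladian and Niles-Weed, 2021). All of these modify the transport problem before solving it. We solve the plain $n\times n$ assignment problem and smooth afterwards.

**Random matching.** Caracciolo et al. (2014) predicted that optimal matchings are described at large scales by a linear elliptic equation. Rigorous versions are due to Ambrosio et al. (2019) and Goldman et al. (2021). Closest to Theorem 1 is the work of Goldman and Huesmann (2022). They control local averages of the displacement when a uniform sample on the torus is matched to Lebesgue measure, with an error corresponding to the second term of our bound. González-Sanz et al. (2026) obtain fast rates for empirical potentials, rather than maps, and also find a transition at dimension four. In our problem both measures are discrete. The displacement is then a gradient only at the sample points, and the main difficulty is to control its rotational part.

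**Techniques.** Combining the Efron–Stein inequality with dual potentials is due to del Barrio and Loubes (2019). Comparing an optimal value before and after a deformation that preserves the law is familiar from disordered systems; see, e.g., Dembin et al. (2024). Our auxiliary uniform bound follows the harmonic approximation strategy of Goldman and Otto (2020) and Goldman et al. (2021). Reflecting a transport problem across the faces of a box appears in Jhaveri (2019). Theorem 4(a) adapts the argument by which Medvedev et al. (2025) limit how far a shrinkage estimator can improve on its labels.

## 3 Setting

Let $\Omega=[0,1]^d$ with $d\ge3$. We observe independent i.i.d. samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu=T_\#\mu$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and set $\langle g,g'\rangle_n=\frac1n\sum_i g(X_i)\cdot g'(X_i)$.

**Assumption 1.** For some $\alpha\ge2$ and a sufficiently large constant $\Lambda$:

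1. $\mu$ has a $\Lambda$-Lipschitz density $f$ on $\Omega$, with $\Lambda^{-1}\le f\le\Lambda$.
2. On $[-1,2]^d$ we have $T=\nabla\varphi$, $\Lambda^{-1}I\preceq\nabla T\preceq\Lambda I$ and $\|T\|_{C^\alpha}\le\Lambda$. Moreover, $T(\Omega)=\Omega$.

This is the model of Hütter and Rigollet (2021), with the additional requirements that $f$ be Lipschitz and $\alpha\ge2$. It is in force throughout.

**Assignment.** Let $\sigma$ be a permutation minimizing $\sum_i|X_i-Y_{\sigma(i)}|^2$. The label errors, and their correlation with a vector field $\xi$, are
$$r_i=Y_{\sigma(i)}-T(X_i),\qquad F(\xi)=\frac1n\sum_{i=1}^n r_i\cdot\xi(X_i).$$

**Regression.** Let $\mathcal H$ be the RKHS of a kernel $\mathsf K$ on $\Omega$, used coordinatewise. For $\lambda>0$, set
$$\hat T=\arg\min_{g\in\mathcal H^d}\ \frac1n\sum_{i=1}^n|Y_{\sigma(i)}-g(X_i)|^2+\lambda\|g\|_{\mathcal H}^2 .$$
The first-order condition reads
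$$\langle\hat T-T,\xi\rangle_n+\lambda\langle\hat T,\xi\rangle_{\mathcal H}=F(\xi)\qquad\text{for all }\xi\in\mathcal H^d. \tag{1}$$
The *Sobolev kernel* of integer order $m>d/2$ is the one with $\|g\|_{\mathcal H}^2=\|g\|^2+\|\nabla^mg\|^2$.

**Risk.** Hütter and Rigollet evaluate $\hat T$ in sample and state their minimax theorem out of sample. We control both errors:
$$\mathcal R_{\rm in}=\mathbb E\|\hat T-T\|_n^2,\qquad \mathcal R_{\rm out}=\mathbb E\|\hat T-T\|^2_{L^2(\mu)},\qquad\mathcal R=\mathcal R_{\rm in}+\mathcal R_{\rm out}.$$
By their Theorem 6, every estimator has worst-case $\mathcal R_{\rm out}\gtrsim n^{-2\alpha/(2\alpha+d-2)}$. The construction uses a uniform $\mu$, so it applies under Assumption 1. By their Theorem 2, this rate is attained up to a factor $\log^2n$. The same then holds for $\mathcal R$, by predicting at each half of the sample with an estimator trained on the other half.

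## 4 Cancellation of the label errors

### 4.1 Error of the assignment

For an integer $m\geq1$ and a resolution $h\in(0,1]$, let $\|\xi\|_{m,h}^2=\|\xi\|^2+h^{2m}\|\nabla^m\xi\|^2$.

**Theorem 1.** *Fix an integer $m>d/2$ and $\varepsilon\in(0,1/d)$. There is a constant $C$, depending only on $d,\alpha,\Lambda,m,\varepsilon$, such that for $n\ge C$ and $n^{\varepsilon-1/d}\le h\le1$,*
$$\mathbb E\sup_{\|\xi\|_{m,h}\le1}F(\xi)^2\le C\,\mathcal E_n(h),\qquad \mathcal E_n(h):=\frac1{nh^{d-2}}+\frac{n^{\varepsilon-4/d}}{h^2}.$$

The first term of $\mathcal E_n$ is the variance that appears in the minimax rate. The second is the price of using the unsmoothed assignment.

The proof is in Appendix A. Gradient fields are handled by the constraint that $\sigma$ is a permutation. For divergence-free fields, we move the $X_i$ along a flow that preserves $\mu$. A large correlation would then lower the optimal cost, although the law of that cost is unchanged. So the correlation is bounded by the local fluctuations of the cost, which are in turn bounded by the oscillation of the dual potential. A second deformation bounds this oscillation by the label errors. Going around this loop gives an inequality of the form $K\lesssim\sqrt K$.

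### 4.2 Error of the regression

**Theorem 2.** *Let $m,\varepsilon,h$ be as in Theorem 1. Suppose that, for a constant $\mathsf C_*$,*
$$h^{2m}\|\nabla^mg\|^2\le \mathsf C_*\lambda\|g\|_{\mathcal H}^2\ \text{ for all }g\in\mathcal H,\qquad \sup_x\mathsf K(x,x)\le n^{\mathsf C_*}\lambda. \tag{2}$$
*Then, for $n\ge C$, with $C$ now depending also on $\mathsf C_*$,*
$$\mathcal R\le C\inf_{g\in\mathcal H^d}\left\{\|g-T\|^2+\lambda\|g\|_{\mathcal H}^2\right\}+C\,\mathcal E_n(h).$$

The proof is in Appendix C.

## 5 Rates of convergence

Set $h_n=n^{-1/(2\alpha+1)}$ if $d=3$, and $h_n=n^{-2/(d(\alpha+1))}$ if $d\ge4$.

**Theorem 3 (Upper bounds).** *Take the Sobolev kernel of order $m>d/2$ with $m\ge\alpha$, or any kernel with an equivalent norm, such as a Matérn kernel. Let $\lambda=h_n^{2m}$. For every $\varepsilon>0$, uniformly under Assumption 1,*
$$\mathcal R\lesssim\begin{cases}n^{-\frac{2\alpha}{2\alpha+1}},&d=3,\\[2pt] n^{-\frac4d\cdot\frac{\alpha}{\alpha+1}+\varepsilon},&d\ge4.\end{cases}$$
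*The Gaussian kernel $\exp(-|x-x'|^2/h_n^2)$ with $\lambda=h_n^{2\alpha+d}$ satisfies the same bounds up to a factor $n^\varepsilon$.*

**Theorem 4 (Lower bounds).**

*(a) For every $(\mu,T)$ satisfying Assumption 1, and every kernel and $\lambda$, even if chosen from the data, $\mathcal R_{\rm in}\gtrsim n^{-4/d}$.*

*(b) For the Sobolev kernel of order $m>d/2$ with $m\ge\alpha$, every $\varepsilon>0$ and all large $n$,*
$$\inf_{\lambda>0}\ \sup_{(\mu,T)}\mathcal R\gtrsim n^{-\frac4d\cdot\frac{\alpha}{\alpha+1/2}-\varepsilon}.$$

Theorems 3 and 4 are proved in Appendices C and D, respectively.

### 5.1 Minimax optimality

Comparing these exponents with $2\alpha/(2\alpha+d-2)$ gives the following statement about the risk $\mathcal R$.

**Corollary 1.** *For every $\alpha\ge2$, KRR on the optimal assignment attains the minimax rate if $d=3$, and the minimax exponent if $d=4$. If $d\ge5$, then:*

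- *no kernel attains the minimax exponent when $\alpha>\frac{2d-4}{d-4}$;*
- *the Sobolev kernels of Theorem 4(b) miss it for every deterministic $\lambda$ when $\alpha>\frac{3d-8}{2d-8}$, which covers all $\alpha\ge2$ once $d\ge9$.*

**Discussion.** As $\alpha\to\infty$, the exponent in Theorem 3 tends to $\min(1,4/d)$. Hence, for very smooth maps in dimension $d\geq4$, regression doubles the exponent $2/d$ of the labels, and Theorem 4(a) shows that it cannot do more. The stronger bound in Theorem 4(b) comes from the boundary, near which the assignment is biased inwards.

## 6 Conclusion

Kernel regression on the optimal assignment exploits the smoothness of the transport map in every dimension $d\geq 3$, and it does so optimally up to dimension four. Several questions remain open. For $d\ge5$ and finite $\alpha$, our upper and lower exponents do not match, and Theorem 4 does not bound $\mathcal R_{\rm out}$ on its own. We also do not treat $1<\alpha<2$ or source densities that are merely bounded, and we do not remove the factor $n^\varepsilon$ for $d=4$.

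---

# Appendix

## Notation

Implicit constants depend only on the fixed parameters, and $n$ is sufficiently large. The coordinate vectors are $e_1,\dots,e_d$, and $\operatorname{avg}_B$ is the Lebesgue average over $B$. All non-unique choices are made by fixed measurable rules.

**Reflection.** The map $T$ sends each facet of $\Omega$ into itself. Indeed, let $x$ lie in the relative interior of a facet with inward normal $\mathbf n$. Then $\nabla T(x)$ maps the tangent half-space at $x$ onto the tangent cone at $T(x)$. Hence $T(x)$ lies in a facet whose inward normal $\mathbf n'$ satisfies $\nabla T(x)\mathbf n'=c\,\mathbf n$ with $c>0$. Positive definiteness gives $\mathbf n\cdot\mathbf n'>0$, so $\mathbf n'=\mathbf n$.

Consequently, $\psi=\varphi-|x|^2/2$ satisfies $\partial_a\psi=\partial_b\partial_a\psi=0$ on the facets $x_a\in\{0,1\}$, for $b\ne a$.

Let $\Gamma$ be the group generated by the reflections in the hyperplanes $\{x_a=j\}$, $j\in\mathbb Z$. We extend scalar functions from $\Omega$ to $\mathbb R^d$ invariantly under $\Gamma$, and vector fields and point maps equivariantly. The extended functions and fields live on the torus $\mathbb T=\mathbb R^d/2\mathbb Z^d$. In particular, we extend $f$ and $\psi$, and redefine $\varphi$ and $T$ outside $\Omega$ accordingly. By the boundary identities above, $\nabla T$ is Lipschitz on $\mathbb R^d$. Thus
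$$A=f\,(\nabla T)^{-1}$$
is symmetric, Lipschitz and uniformly elliptic.

For a smooth compactly supported field $\zeta$, let $\zeta^\Gamma=\sum_{\gamma\in\Gamma}(\nabla\gamma)^{\mathsf T}\zeta\circ\gamma$. This field is equivariant, hence tangent to the facets. For every equivariant field $g$,
$$\int_\Omega g\cdot\zeta^\Gamma=\int_{\mathbb R^d}g\cdot\zeta. \tag{3}$$

**Cost and potential.** The points $Z_j=T^{-1}(Y_j)$ are i.i.d. with law $\mu$. Put $D_i=Z_{\sigma(i)}-X_i$, so that $|D_i|\asymp|r_i|$, and define
$$c(x,z)=\varphi(x)-\varphi(z)-T(z)\cdot(x-z)=\tfrac12|x-T(z)|^2+\psi(x)-\psi(z)-\tfrac12|\nabla\psi(z)|^2 .$$
Then $c(x,z)\asymp|x-z|^2$, and $\sigma$ attains $V(X)=\min_\pi\frac1n\sum_ic(X_i,Z_{\pi(i)})$. By linear programming duality, there are numbers $b_j$ such that the minimum in
$$u(x)=\min_j\{c(x,Z_j)+b_j\},\qquad x\in\Omega,$$
is attained at $j=\sigma(i)$ when $x=X_i$. For any other configuration $X'\in\Omega^n$,
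$$\frac1n\sum_i\big(u(X_i')-u(X_i)\big)\le V(X')-V(X)\le\frac1n\sum_i\Big(-r_i\cdot(X_i'-X_i)+\frac\Lambda2|X_i'-X_i|^2\Big). \tag{4}$$
The lower bound is weak duality, and the upper bound comes from keeping $\sigma$.

For $x,y\in\Omega$ and $\gamma\in\Gamma$ we have $|x-\gamma y|\ge|x-y|$. So the invariant extension of $u$ equals $\min_{j,\gamma}\{c(x,\gamma Z_j)+b_j\}$. It follows that $u-\Lambda|x|^2/2$ is concave on $\mathbb R^d$, and that $-r_i$ belongs to the superdifferential $\partial u(X_i)$. Also, $|\nabla u|\le\sqrt d$.

**The good event.** We use Theorem 1.1 of García Trillos and Slepčev (2015). For $d\geq3$, a density on $\Omega$ between $\Lambda^{-1}$ and $\Lambda$, and any fixed $Q$, it states that the empirical measure is within $\infty$-Wasserstein distance $\ell=C(\log n/n)^{1/d}$ of the population measure, except with probability $O(n^{-Q})$.

Let $\mathcal G$ be the event that this holds for both $X$ and $Z$, with $Q\ge10$ as large as needed. On $\mathcal G$, we can partition $\Omega$ into cells of $\mu$-mass $1/n$, the $i$-th lying within distance $\ell$ of $X_i$. For $w$ in that cell, write $X(w)=X_i$, $r(w)=r_i$ and $D(w)=D_i$. Define $Z(w)$ from the analogous partition for the sample $Z$. On $\Omega$, and after reflection on $\mathbb R^d$,
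$$w\mapsto X(w)+D(w)\ \text{ and }\ w\mapsto Z(w)\ \text{ push }f\,dw\text{ forward to the same measure}. \tag{5}$$
Taylor's formula gives
$$A\,r=fD+O\big((\ell+|D|)|D|\big). \tag{6}$$
Off $\mathcal G$, we set the field $r(\cdot)$ to zero.

## A Proof of Theorem 1: Cancellation of the label errors

Fix $\delta\in(0,1/6)$, and define
$$\rho=n^{-(1-\delta)/d},\qquad\Psi(s)=\rho\,(\rho/s)^{1-\delta}+\mathbf 1_{\{d=3\}}(ns)^{-1/2}.$$
Since $1/n\le\rho^d$,
$$\rho^2/s+(ns^{d-2})^{-1/2}\lesssim\Psi(s)\quad(s\ge\rho),\qquad\rho\le\Psi(s)\quad(s\le\rho). \tag{7}$$
The powers of $1/s$ in $\Psi$ lie strictly between $0$ and $1$. Summing over dyadic $N\ge1$ therefore gives
$$\sum_N\frac{\Psi(1/N)^2}{1+h^2N^2}\lesssim\Psi(h)^2. \tag{8}$$
We need the following deterministic bound, proved in Appendix B.

**Lemma 1.** *On $\mathcal G$, the quantities $\ell$, $|r_i|$, $|D_i|$ and $|\nabla u|$ are all at most $\rho$.*

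Define
$$\mathcal N_h=\sup_{\|\xi\|_{1,h}\le1}\Big|\int_\Omega r\cdot\xi\Big|,\qquad\omega(h)^2=\sup_{|w|\le h}\mathbb E\Big[\mathbf 1_{\mathcal G}\int_{\mathbb T}|u(x+w)-u(x)|^2dx\Big],$$
$$K=1+\sup_{0<h\le1}\frac{\omega(h)}{h\Psi(h)}.$$
The deterministic number $K$ is finite by Lemma 1. We will show that $\mathbb E\mathcal N_h^2\lesssim K\Psi(h)^2$, and then that $K\lesssim1$.

Fix a radial $\chi\in C_c^\infty(B(0,1))$ with $\chi\ge0$ and $\int\chi=1$, and put $\chi_s=s^{-d}\chi(\cdot/s)$. For a small constant $c_0$, the Fourier multiplier of $\chi_{c_0/N}$ on $\mathbb T$ is at least $1/2$ at all frequencies $k\in\mathbb Z^d$ with $|k|<2N$. For a random function $g$ on $\mathbb T$, write $[g]^2=\int_{\mathbb T}\mathbb E|g(y)|^2dy$.

### A.1 Local fluctuations of the cost

Fix $s\in[\rho,1]$. For $y\in\mathbb T$, let $B_y=\Omega\cap B(\bar y,s)$, where $\bar y$ is the point of $\Omega$ in the $\Gamma$-orbit of $y$. On $\mathcal G$, the set $B_y$ contains $O(ns^d)$ of the $X_i$.

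Call $X^y$ a *local copy* of $X$ if $(X^y,Z)$ has the law of $(X,Z)$ and, for each $i$, either $X_i^y=X_i$ or both points lie in $B_y$.

**Lemma 2.** *For any family of local copies, $[\,V(X^y)-V(X)\,]\lesssim Ks^d\Psi(s)^2$.*

*Proof.* Let $\mathcal F_y$ record $Z$, the set of indices $i$ with $X_i\in B_y$, and the positions of the other $X_i$. These data are the same for $X$ and $X^y$. Hence
$$\mathbb E\big(V(X^y)-V(X)\big)^2\le4\,\mathbb E\operatorname{Var}(V(X)\mid\mathcal F_y).$$
Given $\mathcal F_y$, the points in $B_y$ are i.i.d. with law $\mu(\cdot\mid B_y)$. We use the Efron–Stein inequality in the form $\operatorname{Var}V\le\sum_i\mathbb E(V-V^{(i)})_+^2$, where $V^{(i)}$ is the value after resampling the $i$-th point. With the lower bound in (4), this gives
$$\mathbb E\operatorname{Var}(V\mid\mathcal F_y)\lesssim\frac1{n^2s^d}\,\mathbb E\sum_i\mathbf 1_{\{X_i\in B_y\}}\int_{|w|\le2s}|u(X_i+w)-u(X_i)|^2dw .$$
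Integrating the indicator over $y$ gives $O(s^d)$. On $\mathcal G$, replacing $X_i$ by any point of its cell changes the increment of $u$ by at most $2\rho^2$. The complement of $\mathcal G$ is negligible. Since $\omega(2s)\le2\omega(s)$, we obtain
$$[\,V(X^y)-V(X)\,]\lesssim(s^d/n)^{1/2}\big(\omega(s)+\rho^2\big)\lesssim Ks^d(ns^{d-2})^{-1/2}\Psi(s).$$
The claim follows from (7). ∎

### A.2 Divergence-free fields

**Lemma 3.** *Let $h\in(0,1]$. With the supremum over equivariant divergence-free $\zeta\in H^1(\mathbb T)^d$ such that $\|\zeta\|_{1,h}\le1$,*
$$\mathbb E\sup_\zeta\Big(\int_\Omega r\cdot\zeta\Big)^2\lesssim K\Psi(h)^2 .$$

*Proof.* Fix $s\in[\rho,1]$ and $a\ne b$, and consider
$$\zeta_y=s^{d+1}\big(\partial_b\chi_s(\cdot-y)\,e_a-\partial_a\chi_s(\cdot-y)\,e_b\big).$$
The field $\zeta_y^\Gamma$ is divergence-free and vanishes on $\Omega\setminus B_y$. It is $O(1)$, with gradient $O(1/s)$. The flow $\Phi_t$ of the Lipschitz field $\zeta_y^\Gamma/f$ therefore preserves $\Omega$ and $\mu$, and fixes $\Omega\setminus B_y$ pointwise. So $(\Phi_tX_i)_i$ is a local copy of $X$. Moreover,
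$$|\Phi_t(x)-x|\lesssim|t|,\qquad\Phi_t(x)=x+t\,(\zeta_y^\Gamma/f)(x)+O(t^2/s).$$
On $\mathcal G$, apply the upper bound in (4) and replace the sum by an integral over cells. Using (3) and $|r_i|\le\rho\le s$, we get
$$V(\Phi_tX)-V(X)\le-t\int_{\mathbb R^d}r\cdot\zeta_y+Cs^d\big(t^2+|t|\rho^2/s\big).$$
Choose $t=\pm\tau$ with $\tau=\sqrt K\,\Psi(s)$. By (7),
$$\tau\Big|\int r\cdot\zeta_y\Big|\le\sum_\pm|V(\Phi_{\pm\tau}X)-V(X)|+Cs^d\tau^2 .$$
This also holds off $\mathcal G$, where $r=0$. Lemma 2 now gives
$$[\,s\,\chi_s*(\partial_br_a-\partial_ar_b)\,]\lesssim\sqrt K\,\Psi(s), \tag{9}$$
where $r_a,r_b$ denote coordinates of the field $r$.

Let $\hat r_\perp(k)$ be the component of the Fourier coefficient $\hat r(k)$ orthogonal to $k$. Then
$$\mathbb E\sum_{N\le|k|<2N}|\hat r_\perp(k)|^2\lesssim K\Psi(1/N)^2 .$$
If $c_0/N\ge\rho$, this follows from (9) with $s=c_0/N$. Otherwise it follows from $|r|\le\rho$ and (7).

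Equivariance gives $\hat r(0)=0$, and a divergence-free field pairs only with $\hat r_\perp$. Cauchy–Schwarz and (8) finish the proof. ∎

### A.3 Gradient fields

**Lemma 4.** *For $h\in[\rho,1]$,*
$$\mathbb E\sup_{\|\nabla v\|_{1,h}\le1}\Big(\int_\Omega r\cdot A\nabla v\Big)^2\lesssim\Psi(h)^2 .$$

*Proof.* Subtract the mean of $v$ and extend it to $\mathbb T$ with a Sobolev extension operator, rather than by reflection. Then $\|v\|_{H^1(\mathbb T)}\lesssim1$ and $\|v\|_{H^2(\mathbb T)}\lesssim1/h$. The mollification $\tilde v=\chi_\rho*v$ satisfies $\|\nabla\tilde v-\nabla v\|\lesssim\rho/h$. On $\mathcal G$,
$$\big|\tilde v(X(w)+D(w))-\tilde v(X(w))-D(w)\cdot\nabla\tilde v(w)\big|\lesssim\rho^2\operatorname{avg}_{B(w,3\rho)}|\nabla^2v| .$$
Together with (5) and (6), this yields
$$\int_\Omega r\cdot A\nabla v=\frac1n\sum_i\big(\tilde v(Z_i)-\tilde v(X_i)\big)+O(\rho^2/h).$$
The two samples have the same law, so each Fourier coefficient of the difference of their empirical measures has second moment $O(1/n)$. By Cauchy–Schwarz and the rapid decay of $\hat\chi$, the expected squared supremum of the sum is at most a constant times
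$$\frac1n\sum_{k\ne0}\frac{(1+\rho|k|)^{-2d}}{|k|^2(1+h^2|k|^2)} .$$
For $d=3$, this is $O(1/(nh))$. For $d\ge4$, the inequality $1+h^2|k|^2\ge(h|k|)^{2-2\delta}$ bounds it by
$$Cn^{-1}h^{-2+2\delta}\rho^{-(d-4+2\delta)}\lesssim\Psi(h)^2. \qquad∎$$

**Lemma 5.** *Every $\xi\in H^1(\Omega)^d$ can be written on $\Omega$ as $\xi=A\nabla v+\zeta$, where $\zeta\in H^1(\mathbb T)^d$ is equivariant and divergence-free, and*
$$\|\nabla v\|_{1,h}+\|\zeta\|_{1,h}\lesssim\|\xi\|_{1,h}\qquad\text{for all }h\le1 .$$

*Proof.* Extend $g=A^{-1}\xi$ equivariantly to $L^2(\mathbb T)^d$. Its normal components may jump across facets. However, for $a\ne b$ the component $g_b$ is even in $x_a$, so $\partial_ag_b\in L^2(\mathbb T)$. Hence the curl of $g$ is in $L^2(\mathbb T)$. By Fourier series, the Helmholtz decomposition $g=\nabla v_0+\zeta_0$ satisfies
$$\|\zeta_0\|_{L^2(\mathbb T)}\lesssim\|\xi\|,\qquad\|\zeta_0\|_{H^1(\mathbb T)}\lesssim\|\xi\|_{H^1(\Omega)}.$$
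Solve $\operatorname{div}(A\nabla v_1)=\operatorname{div}(A\zeta_0)$ on $\mathbb T$, and set $\zeta=A(\zeta_0-\nabla v_1)$. This field obeys the same two bounds as $\zeta_0$, by the energy estimate and the $H^2$ estimate for Lipschitz coefficients (Gilbarg and Trudinger, 2001, Theorem 8.8). It is equivariant by uniqueness.

Finally, $v=v_0+v_1$ satisfies $\nabla v=A^{-1}(\xi-\zeta)$ on $\Omega$, which gives the bound on $\nabla v$. ∎

For $h\geq\rho$, Lemmas 3–5 give
$$\mathbb E\mathcal N_h^2\lesssim K\Psi(h)^2. \tag{10}$$
For $h<\rho$, the same bound follows from $|r|\le\rho$. Testing with $\xi=\chi_s*\chi_s*r$ shows that $\|\chi_s*r\|_{L^2(\mathbb T)}\lesssim\mathcal N_s$. Hence
$$[\chi_s*r]\lesssim\sqrt K\,\Psi(s). \tag{11}$$

### A.4 Oscillation of the potential

**Lemma 6.** *For $s\in(0,1]$, we have $[\mathbf 1_{\mathcal G}\,\chi_s*\nabla u]\lesssim\sqrt K\,\Psi(s)$.*

*Proof.* Let $\tau=\sqrt K\,\Psi(s)$, and let $c_1$ be a small constant. If $s<\rho$ or $\tau>c_1s$, the claim follows from $|\nabla u|\le\rho$. So assume $s\ge\rho$ and $\tau\le c_1s$.

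Fix $a$ and $y$, and write $(s^d\chi_s(\cdot-y)e_a)^\Gamma=\beta e_a$. The function $\beta$ vanishes on $\Omega\setminus B_y$ and on the facets $x_a\in\{0,1\}$, and $|\nabla^j\beta|\lesssim s^{-j}$. For $t=\pm\tau$, put $g=t\,\partial_a\beta$. Then $f+g\ge f/2$ is a probability density on $\Omega$. We may assume $g\not\equiv0$, since otherwise $\beta=0$ and $(\chi_s*\partial_au)(y)=0$ by (3).

*Resampling.* Independently for each $i$, with probability $(g_-/f)(X_i)$, replace $X_i$ by a fresh draw from the density proportional to $g_+$. The resulting sample $X'$ is i.i.d. with density $f+g$. Let $\bar u=\int ug_+/\int g_+$. The lower bound in (4) gives
$$\mathbb E[V(X')\mid X,Z]-V(X)\ge\frac1n\sum_i\frac{g_-}f(X_i)\,\big(\bar u-u(X_i)\big).$$
On $\mathcal G$, the function being averaged is supported in $B_y$ and is $O(\tau\rho/s)$-Lipschitz. Its empirical mean is therefore $\int_\Omega gu+O(s^d\tau\rho^2/s)$. Integrating by parts and using (3) and (7), we get, on $\mathcal G$,
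$$\mathbb E[V(X')\mid X,Z]-V(X)\ge-ts^d(\chi_s*\partial_au)(y)-Cs^d\tau^2. \tag{12}$$

*Transporting back.* On each segment crossing $\Omega$ in direction $e_a$, the densities $f+g$ and $f$ have the same mass. Let $S$ be the increasing rearrangement from the first to the second on each such segment. Equivalently, the signed integral of $f$ from $x$ to $S(x)$ equals $t\beta(x)$. Then $S$ is a bijection that fixes $\Omega\setminus B_y$, and
$$x-S(x)=-t\,(\beta/f)(S(x))\,e_a+O(t^2/s).$$
Thus $X_i''=S(X_i')$ defines a local copy of $X$. Let $r''$ and $\mathcal G''$ be its error field and good event. Applying the upper bound in (4) at $X''$, as in Lemma 3, gives
$$V(X')\le V(X'')+\tau s^d|\chi_s*r''|(y)+Cs^d\tau^2+C\,\mathbf 1_{(\mathcal G'')^c}. \tag{13}$$

*Combining the bounds.* Insert (13) into (12), for both signs of $t$, and take norms using Jensen's inequality. For each $y$, the field $r''$ has the law of $r$. Hence
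$$\tau s^d\,[\mathbf 1_{\mathcal G}\,\chi_s*\partial_au]\lesssim\sum_\pm[\,V(X'')-V(X)\,]+\tau s^d[\chi_s*r]+s^d\tau^2+\mathbb P(\mathcal G^c)^{1/2}.$$
Every term on the right is $O(s^d\tau^2)$, by Lemma 2, (11) and $s^d\tau^2\ge\rho^{d+4}\ge n^{-3}$. ∎

### A.5 Concluding the argument

Lemma 6 with $s=c_0/N$ gives
$$\mathbb E\,\mathbf 1_{\mathcal G}\sum_{N\le|k|<2N}|k|^2|\hat u(k)|^2\lesssim K\Psi(1/N)^2.$$
By Parseval's identity and (8),
$$\omega(h)^2\lesssim K\sum_N\min(h^2,N^{-2})\Psi(1/N)^2\lesssim Kh^2\Psi(h)^2 .$$
Therefore $K\le1+C\sqrt K$, so $K\lesssim1$. Now (10) gives $\mathbb E\mathcal N_h^2\lesssim\Psi(h)^2$.

It remains to return to the sample points. Let $h\ge\rho$. By interpolation, $h^j\|\nabla^j\xi\|\lesssim\|\xi\|_{m,h}$ for $0\le j\le m$. Split $\Omega$ into cubes of side between $\ell$ and $2\ell$, and enlarge each by its neighbors. On each resulting box, the Sobolev and Poincaré inequalities bound the squared oscillation of $\xi$ by $C\sum_{j=1}^m\ell^{2j-d}\|\nabla^j\xi\|^2_{L^2(\text{box})}$. Summing over the boxes, we get, on $\mathcal G$,
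$$\|\xi(X(\cdot))-\xi\|\lesssim(\ell/h)\,\|\xi\|_{m,h}. \tag{14}$$
Since $F(\xi)=\int_\Omega r(w)\cdot\xi(X(w))f(w)\,dw$ and $f$ is Lipschitz,
$$|F(\xi)|\lesssim(\mathcal N_h+\rho^2/h)\,\|\xi\|_{m,h}\qquad\text{on }\mathcal G.$$
Off $\mathcal G$, we use $|F(\xi)|\lesssim\sup|\xi|\lesssim h^{-d/2}\|\xi\|_{m,h}$, whose contribution is negligible.

Finally, take $\delta=\varepsilon/2$. Then $\rho\le n^{\varepsilon-1/d}$ and $\rho^{4-2\delta}\le n^{\varepsilon-4/d}$, so $\Psi(h)^2\lesssim\mathcal E_n(h)$. ∎

## B Proof of Lemma 1: Uniform bound on the displacement

We work on $\mathcal G$ and on all of $\mathbb R^d$. A convex function $g$ satisfies
$$\sup_{B(y,t)}|\nabla g|\lesssim t^{-1}\operatorname{avg}_{B(y,2t)}|g|$$
(Evans and Gariepy, 2015, Theorem 6.7). Combine this with the concavity of $u-\Lambda|x-y|^2/2$ and Poincaré's inequality. For $p\in\partial u(x)$ with $|x-y|\le t$, and any $q\in\mathbb R^d$, we obtain
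$$|p-q|\lesssim t+\operatorname{avg}_{B(y,2t)}|\nabla u-q|. \tag{15}$$
Define
$$E(t)=\ell+\sup_y\big(\operatorname{avg}_{B(y,t)}|\nabla u|^2\big)^{1/2},\qquad H(t)=\sup_y\inf_{\kappa\in\mathbb R}\big(\operatorname{avg}_{B(y,7t)}|u-\kappa|^2\big)^{1/2}.$$
Let $L(w)$ be the largest norm of a supergradient of $u$ within distance $\ell$ of $w$, and let $L_*=\sup L$. We have $|D|\lesssim|r|\le L$. By (15),
$$L_*\lesssim t+E(t)\quad(t>0),\qquad\operatorname{avg}_{B(y,t)}L^2\lesssim E(t)^2\quad(t\ge\ell). \tag{16}$$

**Step 1: the displacement controls the gradient.** Let $q=\nabla u(w)\ne0$, and take any $w'\in B(w-4\ell q/|q|,\ell)$. With $x=X(w')$ and $p=-r(w')\in\partial u(x)$, semiconcavity gives $(p-q)\cdot(x-w)\le\Lambda|x-w|^2$. Hence $2\ell|q|\le6\ell|p|+36\Lambda\ell^2$. Averaging over $w'$,
$$|\nabla u(w)|^2\lesssim\ell^2+\operatorname{avg}_{B(w,5\ell)}|D|^2. \tag{17}$$
The assignment is optimal among all couplings of the two samples, including $(X(w),Z(w))$. So $\int_\Omega|D|^2\lesssim\ell^2$, and (17) gives $E(1)\lesssim\ell$.

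**Step 2: a Caccioppoli inequality.** We claim that
$$E(t)\lesssim\ell+H(t)/t\qquad\text{whenever }\ 5\ell+L_*+\sup|D|\le t. \tag{18}$$
Write $X^+=X+D$, omitting the argument $w$. Since $u(Z_j)\le b_j$,
$$u(X)-u(X^+)\ge c(X,X^+)\gtrsim|D|^2 .$$
Let $0\le\phi\le1$ be a $1/t$-Lipschitz cutoff, equal to $1$ on $B(y,3t)$ and to $0$ outside $B(y,4t)$. Apply (5) to the function $\phi\,(u-\kappa)$, where $\kappa$ is the mean of $u$ on $B(y,7t)$. With integrals against $f\,dw$, this gives
$$\begin{aligned}\int\phi(X)\big(u(X)-u(X^+)\big)={}&\int\phi(X)\big(u(X)-u(Z)\big)+\int\big(u(Z)-\kappa\big)\big(\phi(X)-\phi(Z)\big)\\&-\int\big(u(X^+)-\kappa\big)\big(\phi(X)-\phi(X^+)\big).\end{aligned}$$
All integrands vanish outside $B(y,5t)$. We have $|u(X)-u(Z)|\le2\ell L$, and the increments of $\phi$ are $O((\ell+|D|)/t)$. By (5) and (16),
$$\int_{B(y,5t)}|u(X^+)-\kappa|^2\le\int_{B(y,7t)}|u(Z)-\kappa|^2\lesssim t^d\big(H(t)+\ell E(t)\big)^2 .$$
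Cauchy–Schwarz and (17) now give
$$E(t)^2\lesssim\ell E(t)+\big(H(t)+\ell E(t)\big)E(t)/t.$$
Since $E(t)\le t$, this proves (18).

**Step 3: the potential is almost harmonic.** Let $\eta>0$ be small, and suppose that
$$s\le\eta,\qquad\ell/\eta\le E(s)\le\eta s. \tag{19}$$
For $t\leq s$ we have $E(t)\le(s/t)^{d/2}E(s)$. So (16) with $t=\eta^{2/(d+2)}s$ gives
$$\ell+L_*+\sup|D|\lesssim\eta^{2/(d+2)}s. \tag{20}$$
Let $v\in C_c^\infty(B(y,s))$ satisfy $|\nabla v|\le1$ and $|\nabla^2v|\le1/s$. By (5), $\int(v(X^+)-v(X))f=O(\ell s^d)$. Taylor's formula, (6) and (16) then yield
$$s^{-d}\Big|\int A(y)\,r\cdot\nabla v\Big|\lesssim\ell+E(s)^2/s+sE(s)\lesssim\eta E(s).$$

We next replace $r$ by $-\nabla u$. By (15) and Poincaré's inequality for functions of bounded variation,
$$|r(w)+\nabla u(w)|\lesssim\ell+\ell^{1-d}\,|\nabla^2u|\big(B(w,2\ell)\big).$$
The matrix measure $\Lambda I-\nabla^2u$ is positive semidefinite. Testing its trace against a cutoff gives $|\nabla^2u|(B(y,2s))\lesssim s^d+s^{d-1}L_*\lesssim s^d$. Hence $\operatorname{avg}_{B(y,s)}|r+\nabla u|\lesssim\ell$, and
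$$s^{-d}\Big|\int A(y)\nabla u\cdot\nabla v\Big|\lesssim\eta E(s). \tag{21}$$

**Step 4: iteration.** There is a constant $C_0$ with the following property: for each $\theta\in(0,1/14)$, if $\eta$ is small enough, then (19) implies
$$H(\theta s)\le C_0\,\theta sE(s).$$
To see this, consider the functions $u(y+s\,\cdot)/(sE(s))$, centered to have mean zero on the unit ball. They are bounded in $H^1$. Along any sequence of counterexamples with $\eta\to0$, a subsequence converges weakly in $H^1$ and strongly in $L^2$, and the matrices $A(y)$ converge. By (21), the limit solves a uniformly elliptic equation with constant coefficients. Its gradient on $B(0,1/2)$ is bounded by a constant depending only on $d$ and $\Lambda$. Taking $C_0$ to be eight times that constant gives a contradiction.

Decreasing $\eta$, we may apply (18) at $t=\theta s$, by (20). Thus (19) implies $E(\theta s)\le C_1E(s)$, where $C_1\ge1$ does not depend on $\theta$. If instead $E(s)<\ell/\eta$, then trivially $E(\theta s)\le\theta^{-d/2}\ell/\eta$.

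Fix $\theta$ with $C_1\le\theta^{-\delta/2}$, and then fix $\eta$. We have shown that
$$s\le\eta\ \text{ and }\ E(s)\le\eta s\quad\Longrightarrow\quad E(\theta s)\le\max\{\theta^{-\delta/2}E(s),\,C\ell\}.$$
Let $s_j=\eta\theta^j$. By Step 1, $E(s_0)\lesssim\ell$. By induction, $E(s_j)\le C_2\ell s_j^{-\delta/2}$ up to and including the first $j$ at which this bound exceeds $\eta s_j$. For that $j$ we have $s_j\asymp\ell^{1/(1+\delta/2)}$. Then (16) gives $L_*\lesssim\ell^{1-\delta/2}=o(\rho)$. ∎

## C Proofs of Theorems 2 and 3: Upper bounds

**Proof of Theorem 2.** Put $M(\xi)^2=\|\xi\|_n^2+\lambda\|\xi\|_{\mathcal H}^2$. On $\mathcal G$, (2) and (14) give
$$\|\xi\|_{m,h}\lesssim M(\xi)+(\ell/h)\|\xi\|_{m,h}.$$
Since $\ell/h\to0$, we get $\|\xi\|_{m,h}\lesssim M(\xi)$.

Fix $g\in\mathcal H^d$ and take $\xi=\hat T-g$ in (1). This gives
$$M(\xi)^2=\langle T-g,\xi\rangle_n-\lambda\langle g,\xi\rangle_{\mathcal H}+F(\xi).$$
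Hence, on $\mathcal G$,
$$\|\xi\|+\|\xi\|_n\lesssim M(\xi)\lesssim\|T-g\|_n+\sqrt\lambda\,\|g\|_{\mathcal H}+\sup_{\|\xi'\|_{m,h}\le1}|F(\xi')| .$$
Square, take expectations, and apply Theorem 1 and the triangle inequality.

It remains to treat $\mathcal G^c$. Comparing the objective with its value at zero gives $\lambda\|\hat T\|^2_{\mathcal H}\le d$. So $\sup|\hat T|^2\le d\,n^{\mathsf C_*}$, and $\mathcal G^c$ is negligible for $Q\geq\mathsf C_*+10$. ∎

**Proof of Theorem 3.** Multiply the original map $T$ on $[-1,2]^d$ by a smooth compactly supported cutoff equal to $1$ on $\Omega$. Convolve the result, at scale $h_n$, with a Schwartz function whose Fourier transform has compact support and equals $1$ near the origin. This produces a function $g$ with
$$\|g-T\|\lesssim h_n^\alpha,\qquad\|g\|_{H^m(\Omega)}\lesssim h_n^{\alpha-m}\quad(m\geq\alpha).$$

For the Sobolev kernel, (2) holds with $h=h_n\ge n^{-2/(3d)}$. For small $\varepsilon$, Theorem 2 gives $\mathcal R\lesssim h_n^{2\alpha}+\mathcal E_n(h_n)$. If $d=3$, the first term of $\mathcal E_n(h_n)$ dominates and equals $h_n^{2\alpha}$. If $d\ge4$, the second dominates and equals $n^\varepsilon h_n^{2\alpha}$.

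For the Gaussian kernel, the squared RKHS norm of a function on $\Omega$ is the minimum, over its extensions $\xi$ to $\mathbb R^d$, of
$$c_d\,h_n^{-d}\int|\hat\xi(k)|^2e^{h_n^2|k|^2/4}dk.$$
Hence $\lambda\|g\|_{\mathcal H}^2\lesssim h_n^{2\alpha}$. Also, $h_n^{2m+2\alpha}\|\nabla^m\xi\|^2\lesssim\lambda\|\xi\|_{\mathcal H}^2$ for every fixed $m$ and all $\xi\in\mathcal H$. So (2) holds with $h=h_n^{1+\alpha/m}$. Taking $m$ large, we lose an arbitrarily small power of $n$. ∎

## D Proof of Theorem 4: Lower bounds

### D.1 Arbitrary kernels

Write $\|r\|_n^2=\frac1n\sum_i|r_i|^2$. The points $T(X_i)+r_i$ are a permutation of the $Y_j$, and $T(X_i)\sim\nu$. Expanding $|T(X_i)+r_i|^2$ therefore gives
$$\mathbb EF(T)=-\tfrac12\mathbb E\|r\|_n^2.$$
Let $\Delta=\hat T-T$. Taking $\xi=\hat T$ in (1) gives $\langle\Delta,T+\Delta\rangle_n\le F(T+\Delta)$, whatever the kernel and $\lambda$ are. Thus
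$$\langle\Delta,T\rangle_n\le F(T)+\|r\|_n\|\Delta\|_n-\|\Delta\|_n^2\le F(T)+\tfrac14\|r\|_n^2 .$$
Taking expectations and using $|T|\le\sqrt d$, we obtain
$$\mathcal R_{\rm in}\ge\frac{(\mathbb E\|r\|_n^2)^2}{16d}.$$
The density of $\nu$ is bounded. By a union bound, $|r_i|\ge\min_j|Y_j-T(X_i)|\gtrsim n^{-1/d}$ with probability at least $1/2$. This proves part (a). ∎

### D.2 Sobolev kernels

Set $h=n^{-4/(d(2\alpha+1))}$, so that $h^{2\alpha}=n^{-4/d}/h$. We must show that, for each $\lambda$, some instance has $\mathcal R\gtrsim n^{-\varepsilon}h^{2\alpha}$.

Let $\xi=q(x_1)e_1$, where $q$ is smooth and is affine near $0$ and near $1$. Since $m\ge2$, integration by parts gives $\langle g,\xi\rangle_{\mathcal H}=\int g_1\,(q+(-1)^mq^{(2m)})$. Then (1) and Cauchy–Schwarz imply
$$\big|\mathbb EF(\xi)-\lambda\langle T,\xi\rangle_{\mathcal H}\big|\lesssim\sqrt{\mathcal R}\,\big((1+\lambda)\|q\|+\lambda\|q^{(2m)}\|\big). \tag{22}$$

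**Case 1: $\lambda\ge h^{2m}$.** Let $p(t)$ be $\sin(t/h)$ times a fixed cutoff in $C_c^\infty(0,1)$ equal to $1$ on $[1/4,3/4]$. For $\tau=\pm c_2h^\alpha$, with $c_2$ a small constant, define $T$ by
$$T^{-1}(y)=y-\tau p(y_1)e_1 .$$
Let $\nu$ be uniform and $\mu=T^{-1}_\#\nu$. Take $\xi=T-\mathrm{id}=q(x_1)e_1$. Then
$$|q^{(j)}|\lesssim|\tau|h^{-j}\ \text{ for each }j,\qquad\|q'\|\asymp|\tau|/h.$$
In particular, Assumption 1 holds, with $f=1+q'$. Since $q$ has compact support, interpolation gives $\|q^{(m)}\|\gtrsim|\tau|h^{-m}$. Hence
$$\langle T,\xi\rangle_{\mathcal H}=\|\xi\|_{\mathcal H}^2+\int x_1q\gtrsim\tau^2h^{-2m}.$$

We choose the sign of $\tau$ so that the label errors cannot offset this term. Write $X_i=T^{-1}(U_i)$, where the $U_i$ are uniform and do not depend on $\tau$. For a permutation $\pi$, put
$$W(\pi)=\frac1n\sum_ip(U_{i,1})\,(Y_{\pi(i),1}-U_{i,1}).$$
The optimal assignment $\sigma_\tau$ maximizes $\frac1n\sum_iU_i\cdot Y_{\pi(i)}-\tau W(\pi)$. Comparing the optimality of $\sigma_\tau$ and $\sigma_0$ gives
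$$F(\xi)=\tau W(\sigma_\tau)\le\tau W(\sigma_0).$$
For one of the two signs of $\tau$, we therefore have $\mathbb EF(\xi)\le0$. Then (22) yields
$$\sqrt{\mathcal R}\gtrsim\frac{\lambda\tau^2h^{-2m}}{|\tau|(1+\lambda h^{-2m})}\gtrsim h^\alpha .$$

**Case 2: $\lambda<h^{2m}$.** Let $\mu=\nu$ be uniform and $T=\mathrm{id}$. Take $q(t)=\vartheta(t/h)$, where $\vartheta$ is smooth and nondecreasing, $\vartheta'=1$ on $[0,1/2]$, and $\vartheta=0$ on $[1,\infty)$. Let $v$ be a primitive of $q$, which is convex. Since the two samples have the same law,
$$-\mathbb EF(\xi)=\frac1n\sum_i\mathbb E\big[v(Y_{\sigma(i),1})-v(X_{i,1})-v'(X_{i,1})\,r_{i,1}\big],$$
and every bracket is nonnegative.

Apply Lemma 1 with $\delta<\min\{\varepsilon/4,1/(2d)\}$. Then $\rho\le h/4$, because $h\ge n^{-4/(5d)}$. For a small constant $c_3$, put
$$\kappa=\frac{c_3}{n\rho^{d-1}}\gtrsim n^{-1/d-\delta}.$$
Given $X_i$, a union bound shows that, with probability at least $1/2$, no $Y_j$ satisfies both $|Y_j-X_i|\le\rho$ and $|Y_{j,1}-X_{i,1}|<\kappa$. Hence, with probability at least $h/8-\mathbb P(\mathcal G^c)\gtrsim h$, we have
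$$X_{i,1}\le h/4\qquad\text{and}\qquad\kappa\le|r_{i,1}|\le h/4 .$$
On this event the bracket is at least $\kappa^2/(2h)$. Therefore $-\mathbb EF(\xi)\gtrsim\kappa^2$.

Finally, $\lambda|\langle T,\xi\rangle_{\mathcal H}|\lesssim h^{2m+2}\le n^{-4/d}=o(\kappa^2)$, and the last factor in (22) is $O(\sqrt h)$. We conclude that
$$\mathcal R\gtrsim\kappa^4/h\gtrsim n^{-\varepsilon}h^{2\alpha}.$$
This proves part (b). ∎
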